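# Instrumental variables with unordered treatments: Sharp bounds on defiers and on bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinesen, Hvid, Kirkebøen, Leuven and Mogstad (2022) express the bias of IV with three unordered treatments in terms of unobserved groups of defiers, and bound the size of these groups from the first stage. Under the same assumptions, we derive the joint identified set of the defier shares and the complier payoff for any outcome distribution. This gives sharp bounds on the bias. It also shows that their upper bounds are not sharp and can be too large by an arbitrary factor. With any number of treatments, the identified set remains explicit if each person has a single fallback, or if the data do not reject irrelevance. Their bounds do exhaust the first stage when every compliance rate is at least two thirds, and this constant cannot be lowered. In general, approximating either sharp bound to within less than half the width of their interval is NP-hard.

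## 1 Introduction

When treatments are unordered, an instrument can move people along several margins at once. Kirkeboen et al. (2016) showed that instrumental variables (IV) still recover a local average treatment effect under two auxiliary assumptions, irrelevance and next-best. Heinesen et al. (2022), henceforth HHKLM, study what happens when these fail in a model with three fields of study. Their Proposition 3 writes the bias in terms of the shares and payoffs of two kinds of defiers, and their Proposition 4 bounds the shares.[^1] The defiers' payoffs are unobserved, so these results do not say how large the bias can be in a given data set.

We answer that question and replace the bounds on the shares with sharp ones. The closest work is Bai, Huang and Tabord-Meehan (2026). They derive the sharp testable implications of a model in which each person has one default choice, and sharp *lower* bounds on substitution patterns in that model. The lower endpoint in our Proposition 1 is theirs. Limiting the bias requires *upper* bounds on the defiers, together with the outcomes that defiers can have. We supply both, and we also cover the weaker monotonicity condition of HHKLM, which differs from the default-choice model once there are four fields.[^2]

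In Section 2, we set out the model for any number of fields and restate the bounds of HHKLM as a benchmark.

In Section 3, we characterize the joint identified set of the defier shares and the complier payoff. Proposition 1 covers every distribution allowed by the three-field model, and any number of fields if each person has a single fallback. Proposition 2 adds no behavioral assumption to monotonicity. It covers any number of fields when the data are compatible with irrelevance, and so shows how much defiance and bias a passed test can hide.[^3]

In Section 4, we ask when the benchmark cannot be improved. Proposition 3 gives the exact compliance threshold above which it is always sharp for the first stage. Proposition 4 shows that, unless P = NP, no efficiently computable formula covers all distributions.

[^1]: Statement numbers, and our remarks on sharpness, refer to the arXiv version of HHKLM.

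[^2]: Bhuller and Sigstad (2024) and Nibbering et al. (2026) give testable conditions for a causal reading of IV with several treatments. Cheng and Small (2006) bound stratum effects under one-sided noncompliance, and Lee and Salanié (2026) do so under targeting restrictions that imply irrelevance. Bai et al. (2024b) and Semenova et al. (2026) give general characterizations as programs over response types. The number of types here grows faster than exponentially with the number of fields.

[^3]: Trimming a mixture goes back to Horowitz and Manski (1995) and Lee (2009). Huber et al. (2017) combine it with a search over an unknown defier share when treatment is binary. Our task is to find which shares are feasible and which distributions may be trimmed.

## 2 IV with multiple unordered treatments

### 2.1 Model and assumptions

There are fields $d\in\{0,\dots,K\}$ with $K\ge2$, and field 0 is the reference. The instrument $Z$ takes each value in $\{0,\dots,K\}$ with positive probability. We call the group with $Z=z$ *arm* $z$. Potential choices are $d^z$, and the observed outcome $y$ is real and integrable.

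**Assumption 1.** *IV assumptions*

- (a) **Exclusion:** potential outcomes $y^j$ depend only on the field $j$.
- (b) **Independence:** $(y^0,\dots,y^K,d^0,\dots,d^K)$ is independent of $Z$.
- (c) **Monotonicity:** $d^z=j$ implies $d^j=j$, for all $z,j$.

Let $p_{zj}=P(d=j\mid Z=z)$. We call $p_{jj}$ the *compliance rate* of arm $j$. The first-stage coefficients are $\alpha_j^0=p_{0j}$ and $\alpha_j^z=p_{zj}-p_{0j}$ for $z\ge1$. HHKLM also impose a rank condition, that the matrix $(p_{zj})$ is nonsingular. This is a property of the data, and we need it only for the IV estimand $\beta_k^{IV}$ of the payoff to field $k$ to exist.

Densities and integrals are taken with respect to the distribution $\mu$ of $y$, and inequalities between densities hold almost everywhere. The *density of $y^j$ on an event $G$* is the density of $A\mapsto P(y^j\in A,\,G)$. Write $f_{zj}$ for the density of $y^j$ on $\{d^z=j\}$. It is observed in arm $z$, is bounded, and integrates to $p_{zj}$. Define

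$$\bar f_j=\max_{z\ne j}f_{zj},\qquad h_j=f_{jj}-\bar f_j,\qquad s=1-\sum_{j}\int\bar f_j .$$

The *identified set* of a parameter is the set of its values over all populations that satisfy the maintained assumptions and reproduce the data. Using only the first stage is the special case in which $y$ is constant and $f_{zj}=p_{zj}$.

### 2.2 Principal strata

Fix an instrument $k\ge1$, and let $R$ be the set of fields other than $0$ and $k$. Table 1 lists the groups of interest. For $K=2$ they are those of HHKLM.

**Table 1.** Compliers and defiers of instrument $k$

| Group | $d^0$ | $d^k$ |
|---|---|---|
| Compliers, $C_k$ | $0$ | $k$ |
| Irrelevance defiers, $ID_k$ | $0$ | in $R$ |
| Next-best defiers, $ND_k$ | in $R$ | $k$ |

For $K\ge3$, Assumption 1 also allows people who move between two fields in $R$.

The complier payoff is $\theta_k=E[y^k-y^0\mid C_k]$, and the *bias* is $\beta_k^{IV}-\theta_k$. We use three observed quantities,

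$$\alpha=\alpha_k^k,\qquad \delta=\sum_{j\in R}\alpha_j^k,\qquad \gamma=\int y\,(f_{kk}-f_{0k})-\int y\,(f_{00}-f_{k0}).$$

The unknowns are $n=P(ND_k)$, the density $v$ of $y^k$ on $ND_k$, and the density $w$ of $y^0$ on $ID_k$.

**Lemma 1.** *Suppose Assumption 1 holds. Then $P(C_k)=\alpha-n$, $P(ID_k)=n+\delta$ and $v\le f_{kk}-f_{0k}$. If $n<\alpha$,*

$$\theta_k=\frac{\gamma-\int yv+\int yw}{\alpha-n}.$$

*Proof.* By monotonicity, $\{d^k=k\}$ is the disjoint union of $\{d^0=k\}$, $C_k$ and $ND_k$. Likewise, $\{d^0=0\}$ is the disjoint union of $\{d^k=0\}$, $C_k$ and $ID_k$. On $C_k$, therefore, $y^k$ has density $f_{kk}-f_{0k}-v$ and $y^0$ has density $f_{00}-f_{k0}-w$. Integrate, and use $p_{00}-p_{k0}=\alpha+\delta$. ∎

### 2.3 Benchmark bounds

Shares are nonnegative and $ND_k\subseteq\{d^0\in R\}$, so Lemma 1 gives

$$\max\{0,-\delta\}\le P(ND_k)\le\min\Big\{\alpha,\ \sum_{j\in R}\alpha_j^0\Big\}.\tag{1}$$

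Adding $\delta$ gives bounds on $P(ID_k)$. For $K=2$ this is Proposition 4 of HHKLM. The benchmark uses choices in arms $0$ and $k$, and ignores both the outcomes and the other arms.

## 3 Sharp bounds if the auxiliary assumptions fail

For a density $g$ and $0\le x\le\int g$, let $T^+(g,x)$ and $T^-(g,x)$ be the largest and smallest values of $\int yg'$ over $0\le g'\le g$ with $\int g'=x$. They are attained by the top and the bottom $x$ units of mass of $g$. Our payoff bounds take the form

$$\Theta(n;g^-,g^+)=\left[\frac{\gamma-T^+(h_k,n)+T^-(g^-,n+\delta)}{\alpha-n},\ \frac{\gamma-T^-(h_k,n)+T^+(g^+,n+\delta)}{\alpha-n}\right].$$

### 3.1 Assuming three fields or a single fallback

**Assumption 2.** *Single fallback.* For each individual, the set $\{d^z: d^z\ne z\}$ has at most one element.

This is the encouragement design of Bai, Huang and Tabord-Meehan (2026). As they note, it follows from monotonicity when $K=2$. Indeed, two distinct fallbacks and the two assignments leading to them would be four distinct fields.

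**Proposition 1.** *Suppose Assumption 1 holds, and either $K=2$ or Assumption 2 is maintained.*

*(a) The identified set of $P(ND_k)$ is $[\underline n_k,\bar n_k]$, where*

$$\underline n_k=\sum_{j\in R}\int(f_{0j}-f_{kj})_+,$$

$$\bar n_k=\min\Big\{\underbrace{\sum_{j\in R}\int\min\{f_{0j},\,f_{jj}-f_{kj}\}}_{U},\ \ s+\underbrace{\sum_{j\in R}\int\min\{f_{0j},\,\bar f_j-f_{kj}\}}_{V}\Big\}.$$

*The identified set of $P(ID_k)$ is this interval shifted by $\delta$.*

*(b) Given $P(ND_k)=n\in[\underline n_k,\bar n_k]$ with $n<\alpha$, the identified set of $\theta_k$ is $\Theta(n;h_0,h_0)$. The identified set of the bias is the union over these $n$ of $\beta_k^{IV}-\Theta(n;h_0,h_0)$.*

*Proof.* See Appendix A.

The term $U$ arises because anyone who takes field $j$ in arm $0$ or arm $k$ must also appear in field $j$ in arm $j$, with the same outcome. The term $V$ counts the defiers who fit into the smallest possible fallback groups. Each further defier enlarges one of these groups, and only a share $s$ of the population is available for that.

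**Corollary 1.** *Suppose Assumption 1 holds and $K=2$.*

*(a) Using only the first stage, the sharp bounds are*

$$\max\{0,-\alpha_2^1\}\le P(ND_1)\le\min\Big\{\alpha_2^0,\ \ \alpha_1^1-(\alpha_1^2)_+-(\alpha_1^1+\alpha_2^1-\alpha_1^2-\alpha_2^2)_+\Big\}.$$

*(b) With or without outcomes, the joint identified set of $(P(ND_1),P(ND_2))$ consists of the points $(x_1,x_2)\in[\underline n_1,\bar n_1]\times[\underline n_2,\bar n_2]$ with $(x_1-\underline n_1)+(x_2-\underline n_2)\le s$.*

*Proof.* See Appendix A.

The two terms subtracted in (a) are absent from the bound of HHKLM. Two examples show what is gained. In the first, the first stage is

$$(p_{zj})=\begin{pmatrix}1-q&0&q\\0&1-q&q\\q&0&1-q\end{pmatrix},\qquad \tfrac13<q<\tfrac12.\tag{2}$$

The benchmark for either defier share of instrument 1 is $[0,q]$, while the identified set is $[0,1-2q]$. At $q=0.49$, the upper bound falls from 49 percent to 2 percent.

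In the second example, the rows of $(p_{zj})$ are $(0.8,0,0.2)$, $(0.2,0.6,0.2)$ and $(0.2,0,0.8)$. In every arm, outcomes are uniform on $[0,1]$ in fields 0 and 2, and uniform on $[\frac14,\frac54]$ in field 1. Then $\beta_1^{IV}=\frac14$, and the data are compatible with no defiers. Yet $\bar n_1=0.2$, and the identified set of $\theta_1$ is $[-\frac1{12},\frac7{12}]$, so its sign is unknown.

Now change arm 2 alone, so that $f_{22}-f_{12}$ is supported on $(1,2]$. The first stage is the same, but $U=0$ and $\theta_1=\frac14$. Outcomes in a third arm can therefore prove that an instrument has no defiers.

### 3.2 Assuming only monotonicity

We now drop Assumption 2. Under monotonicity, irrelevance says that $d^z\in\{z,d^0\}$ for every $z$. Its sharp additional testable implication is

$$f_{zj}\le f_{0j}\quad\text{for all }z\ne j\tag{3}$$

(Bai, Huang and Tabord-Meehan, 2026, Corollary 4.1). We suppose that the data satisfy (3), but we do not assume irrelevance or next-best. For $j\ge1$, let $g_j=f_{00}-f_{j0}$. This is the density of $y^0$ among those whom instrument $j$ moves out of field 0. For $j\in R$ and a set $A$ of outcomes, let

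$$\kappa_j=\int\min\{f_{kj},h_j\},\qquad \rho(A)=\min_{B\subseteq R}\Big\{\sum_{j\in R\setminus B}\kappa_j+\int_A\min\Big\{g_k,\sum_{j\in B}g_j\Big\}\Big\}.$$

**Proposition 2.** *Suppose Assumption 1 holds, $K\ge2$ is arbitrary, and the data satisfy (3).*

*(a) The identified set of $P(ID_k)$ is $[0,\rho(\mathbb R)]$, and that of $P(ND_k)$ is $[-\delta,\rho(\mathbb R)-\delta]$.*

*(b) There are densities $w^-,w^+$ such that, for all $t$,*

$$\int_{(-\infty,t)}w^-=\rho((-\infty,t)),\qquad\int_{(t,\infty)}w^+=\rho((t,\infty)).$$

*Given a feasible $P(ND_k)=n<\alpha$, the identified set of $\theta_k$ is $\Theta(n;w^-,w^+)$.*

*Proof.* See Appendix B.

Sharp bounds on the bias again require only a search over the scalar $n$. With the nine fields of HHKLM's application, $\rho$ is a minimum of 128 terms.

A simple case arises if only the first stage is used and all off-diagonal coefficients are zero. The largest share of either kind of defier is then exactly

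$$\min\Big\{\alpha_k^k,\ \sum_{j\in R}\min\{\alpha_j^0,\alpha_j^j\}\Big\}.\tag{4}$$

A field whose own instrument is weak cannot hide many defiers of the other instruments.

## 4 When the benchmark cannot be improved

### 4.1 How high compliance makes the benchmark sharp

The next result places no sign restriction on the off-diagonal coefficients.

**Proposition 3.** *Suppose Assumption 1 holds, only the first stage is used, and*

$$p_{aa}+p_{bb}+p_{cc}\ge2\quad\text{for all distinct fields }a,b,c.\tag{5}$$

*Then the identified set of the distribution of $(d^0,d^k)$ consists of all distributions with the observed marginals under which $d^0=k$ implies $d^k=k$, and $d^k=0$ implies $d^0=0$. In particular, the bounds (1) are sharp.*

*Condition (5) holds if every compliance rate is at least $2/3$. For every $K\ge2$ and $\varepsilon>0$, the bounds (1) can fail to be sharp when every compliance rate is at least $2/3-\varepsilon$.*

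*Proof.* See Appendix C.

The threshold does not depend on the number of fields. Above it, choices in the other arms reveal nothing more about the response to instrument $k$.

### 4.2 Why some condition is needed

Each of Propositions 1–3 restricts behavior or data when there are more than three fields. We now show that such restrictions cannot all be removed. The number of fields is part of the input, which is a table of rational probabilities.

**Proposition 4.** *Maintain Assumption 1 only. Consider inputs that are guaranteed to be compatible with it, to satisfy the rank condition, and to have $\alpha_j^1=0$ for all $j\ge2$. A polynomial-time algorithm for any of the following tasks would imply P = NP.*

*(a) Given a first stage with compliance rates at least $1/3$ and benchmark interval $[0,1/3]$, compute the sharp lower bound, or the sharp upper bound, on $P(ND_1)$ with error less than $1/6$.*

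*(b) Fix $m\ge3$. Given a distribution with an $m$-valued outcome, compliance rates at least $1-2/m$ and benchmark interval $[0,1/m]$, compute either of these bounds with error less than $1/(2m)$.*

*(c) For the inputs in (b), decide whether the identified set of the bias of $\beta_1^{IV}$ is $\{0\}$.*

*Proof.* See Appendix D.

The error thresholds are optimal, since the midpoint of the benchmark interval attains them. Parts (b) and (c) show that Proposition 3 does not extend to outcome data at any compliance threshold below one. The difficulty is specific to principal strata: under the same monotonicity condition, sharp bounds on population average effects have a simple closed form (Bai et al., 2024a).

## 5 Conclusion

In the three-field model of HHKLM, the defier shares and the bias of IV have an explicit joint identified set. It can be much smaller than the first-stage benchmark suggests, because the remaining arm limits both the number of defiers and their outcomes. With more fields, the set stays explicit under a single fallback or when the data are compatible with irrelevance, and it is hard to compute in general.

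Our results concern population quantities, and they use the model's premise that all arms are drawn from one population. We have not treated inference. We also leave open the complexity of the first-stage problem when the lowest compliance rate lies strictly between $1/3$ and $2/3$.

## References

Bai, Y., Huang, S., Moon, S., Shaikh, A. M., and Vytlacil, E. J. (2024a). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

Bai, Y., et al. (2024b). Inference for treatment effects conditional on generalized principal strata using instrumental variables. arXiv:2411.05220.

Bai, Y., Huang, S., and Tabord-Meehan, M. (2026). Sharp testable implications of encouragement designs. arXiv:2411.09808, October 2026 version.

Bhuller, M. and Sigstad, H. (2024). 2SLS with multiple treatments. *Journal of Econometrics*, 242.

Cheng, J. and Small, D. S. (2006). Bounds on causal effects in three-arm trials with non-compliance. *Journal of the Royal Statistical Society B*, 68.

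Edmonds, J. and Karp, R. M. (1972). Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19.

Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network. *Canadian Journal of Mathematics*, 8.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Georgakopoulos, G., Kavvadias, D., and Papadimitriou, C. H. (1988). Probabilistic satisfiability. *Journal of Complexity*, 4.

Heinesen, E., Hvid, C., Kirkebøen, L., Leuven, E., and Mogstad, M. (2022). Instrumental variables with unordered treatments: Theory and evidence from returns to fields of study. arXiv:2209.00417. Published in *Journal of Labor Economics*, 44(3), 2026.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, 63.

Huber, M., Laffers, L., and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. *Journal of Applied Econometrics*, 32.

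Kaido, H. and Ponomarev, K. (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

Kirkeboen, L. J., Leuven, E., and Mogstad, M. (2016). Field of study, earnings, and self-selection. *Quarterly Journal of Economics*, 131.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies*, 76.

Lee, S. and Salanié, B. (2026). Treatment effects with targeting instruments. arXiv:2007.10432.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7.

Nibbering, D., Oosterveen, M., and Silva, P. L. (2026). Instrumental variables with treatment clusters. arXiv:2611.13313.

Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Szekeres, G. and Wilf, H. S. (1968). An inequality for the chromatic number of a graph. *Journal of Combinatorial Theory*, 4.

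# Appendix

In every construction, $Z$ is drawn independently of everything else, potential outcomes left unspecified are set to zero, and $0/0=0$.

## A Proof of the bounds with three fields or a single fallback

### A.1 Necessary conditions

Assumption 2 holds in both cases of Proposition 1. Let $b$ be the individual's fallback, with $b=\varnothing$ if $d^z=z$ for all $z$. Let $u_j$ be the density of $y^j$ on $\{b=j\}$. For $z\ne j$ we have $\{d^z=j\}\subseteq\{b=j\}\subseteq\{d^j=j\}$, so

$$\bar f_j\le u_j\le f_{jj},\qquad \sum_j\int(u_j-\bar f_j)\le s.\tag{A1}$$

The second inequality restates $\sum_jP(b=j)\le1$.

For $j\in R$, let $n_j$ be the density of $y^j$ on $\{d^0=j,d^k=k\}$, so that $n=\sum_{j\in R}\int n_j$. On $\{d^0=j\}$ we have $d^k\in\{j,k\}$. The density of $y^j$ on $\{d^0=d^k=j\}$ is therefore $f_{0j}-n_j$, and it lies between $0$ and $f_{kj}$. The density on $\{d^0=j\}\cup\{d^k=j\}$ is $f_{kj}+n_j$, and it is at most $u_j$. Hence

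$$(f_{0j}-f_{kj})_+\le n_j\le\min\{f_{0j},\,u_j-f_{kj}\}.\tag{A2}$$

Defiers of instrument $k$ have $b\in R$. So $ND_k\subseteq\{d^k=k,b\ne k\}$ and $ID_k\subseteq\{d^0=0,b\ne0\}$, which gives

$$0\le v\le f_{kk}-u_k,\quad 0\le w\le f_{00}-u_0,\quad \int v=n,\quad\int w=n+\delta.\tag{A3}$$

### A.2 The conditions are sufficient

Take any $(u_j)$ and $(n_j)$ satisfying (A1) and (A2). Draw $(b,y^b)$ with densities $u_j$, and give the remaining mass $d^z=z$ for all $z$. Given $b=j$ and the value of $y^j$, set $d^j=j$ and draw the other choices as follows.

- If $j\in R$, let $(d^0,d^k)$ equal $(j,j)$, $(j,k)$, $(0,j)$ and $(0,k)$ with respective probabilities
$$\frac{f_{0j}-n_j}{u_j},\qquad\frac{n_j}{u_j},\qquad\frac{f_{kj}-f_{0j}+n_j}{u_j},\qquad\frac{u_j-f_{kj}-n_j}{u_j}.$$
- Let every choice $d^z$ not yet specified equal $j$ with probability $f_{zj}/u_j$, and $z$ otherwise.

These are probabilities by (A1) and (A2). Monotonicity and Assumption 2 hold, and $f_{zj}$ is reproduced for all $z\ne j$. Choice probabilities sum to one in each arm, so $P(d^j=j)=p_{jj}$ as well.

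The event $G_j=\{d^j=j,b\ne j\}$ thus has probability $\int(f_{jj}-u_j)$, and $y^j$ has not yet been drawn on it. The set $ND_k\subseteq G_k$ has probability $n=\sum_{j\in R}\int n_j$, and $ID_k\subseteq G_0$ has probability $n+\delta$. Pairs $(v,w)$ satisfying (A3) therefore exist. Take any such pair, and assign outcomes as follows.

- Give $y^k$ density $v$ on $ND_k$ and $f_{kk}-u_k-v$ on the rest of $G_k$.
- Give $y^0$ density $w$ on $ID_k$ and $f_{00}-u_0-w$ on the rest of $G_0$.
- For $j\in R$, give $y^j$ density $f_{jj}-u_j$ on $G_j$.

Every $f_{jj}$ is now reproduced.

### A.3 Proof of Proposition 1

For $j\in R$, define

$$n_j^{(0)}=(f_{0j}-f_{kj})_+,\qquad n_j^{(1)}=\min\{f_{0j},\bar f_j-f_{kj}\},\qquad n_j^{(2)}=\min\{f_{0j},f_{jj}-f_{kj}\}.$$

Then $n_j^{(0)}\le n_j^{(1)}\le n_j^{(2)}\le n_j^{(1)}+h_j$. Summed over $R$ and integrated, the three functions give $\underline n_k$, $V$ and $U$. Conditions (A1) and (A2) imply $n_j^{(0)}\le n_j\le n_j^{(2)}$ and $n_j\le n_j^{(1)}+u_j-\bar f_j$. Hence $\underline n_k\le n\le\min\{U,V+s\}$.

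Conversely, fix $n$ in this interval, and set $u_0=\bar f_0$ and $u_k=\bar f_k$.

If $n\le V$, let $(n_j)$ be a convex combination of $(n_j^{(0)})$ and $(n_j^{(1)})$ with total mass $n$, and set $u_j=\bar f_j$. Then (A1) and (A2) hold.

If $n>V$, let $(n_j)$ be a convex combination of $(n_j^{(1)})$ and $(n_j^{(2)})$ with total mass $n$, and set $u_j=\bar f_j+n_j-n_j^{(1)}$. Then $u_j\le f_{jj}$ and $f_{kj}+n_j\le u_j$. Also $\sum_j\int(u_j-\bar f_j)=n-V\le s$. Again (A1) and (A2) hold, which proves (a).

For (b), conditions (A1) and (A3) imply $v\le h_k$ and $w\le h_0$. Our choice of $u_0$ and $u_k$ makes every such pair with masses $n$ and $n+\delta$ attainable. These pairs form a convex set, and Lemma 1 maps it onto $\Theta(n;h_0,h_0)$. ∎

### A.4 Proof of Corollary 1

For $K=2$ and $j\in R$ we have $\bar f_j=\max\{f_{0j},f_{kj}\}$, so $n_j^{(1)}=n_j^{(0)}$ and $V=\underline n_k$. With constant $y$ and $k=1$, we get $U=\min\{p_{02},p_{22}-p_{12}\}$ and

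$$\begin{aligned}s+V&=1-p_{12}-\max\{p_{10},p_{20}\}-\max\{p_{01},p_{21}\}\\&=\alpha_1^1-(p_{21}-p_{01})_+-(p_{20}-p_{10})_+ .\end{aligned}$$

The first line is at most $p_{22}-p_{12}$, so that term of $U$ is redundant. Since $p_{20}-p_{10}=\alpha_1^1+\alpha_2^1-\alpha_1^2-\alpha_2^2$, part (a) follows.

For (b), (A2) gives $x_1-\underline n_1\le\int(u_2-\bar f_2)$ and $x_2-\underline n_2\le\int(u_1-\bar f_1)$. Necessity follows from (A1). For sufficiency, choose $u_2$ and $u_1$ as in A.3 for instruments 1 and 2 respectively, so that both inequalities are equalities. Set $u_0=\bar f_0$. Then (A1) holds. In A.2, use the four-cell distribution of $(d^0,d^1)$ on $\{b=2\}$ and that of $(d^0,d^2)$ on $\{b=1\}$. ∎

## B Proof of the bounds assuming only monotonicity

Under (3), $\delta\le0$ and $h_j=f_{jj}-f_{0j}$ for $j\ge1$. Let $\mathcal W$ be the convex set of sums $w=\sum_{j\in R}w_j$ with

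$$0\le w_j\le g_j,\qquad \sum_{j\in R}w_j\le g_k,\qquad\int w_j\le\kappa_j.\tag{B1}$$

### B.1 The feasible defier densities

We claim that $(v,w)$ is attainable if and only if $w\in\mathcal W$, $0\le v\le h_k$ and $\int v=\int w-\delta$. Such a $v$ exists for every $w\in\mathcal W$, because $0\le\int w-\delta\le\int g_k-\delta=\int h_k$.

*Necessity.* The conditions on $v$ are in Lemma 1. Let $w_j$ be the density of $y^0$ on $I_j=\{d^0=0,d^k=j\}$. For $z\ge1$, monotonicity implies that $y^0$ has density $g_z$ on $\{d^0=0,d^z\ne0\}$. This event contains $I_j$ when $z=j$, and it contains all the disjoint events $I_j$ when $z=k$. That gives the first two conditions in (B1).

Moreover, $I_j$ lies in both $\{d^k=j\}$ and $\{d^j=j,d^0\ne j\}$. The density of $y^j$ on $I_j$ is therefore at most $\min\{f_{kj},h_j\}$, which gives the third.

*Sufficiency.* For $j\in R$, choose $0\le e_j\le\min\{f_{kj},h_j\}$ with $\int e_j=\int w_j$. Draw $(d^0,y^{d^0})$ from the distribution in arm 0, and then draw the other choices given these values.

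- If $d^0=j\ge1$, set $d^j=j$. For $z\notin\{0,j\}$, set $d^z=j$ with probability $f_{zj}/f_{0j}$ if $z\ne k$, and with probability $(f_{kj}-e_j)/f_{0j}$ if $z=k$. Otherwise set $d^z=z$.
- If $d^0=0$, set $d^k=0$ with probability $f_{k0}/f_{00}$, set $d^k=j\in R$ with probability $w_j/f_{00}$, and set $d^k=k$ otherwise. For $z\in R$, set $d^z=z$ if $d^k=z$. If $d^k\ne z$, set $d^z=0$ with probability $f_{z0}/(f_{00}-w_z)$, and $d^z=z$ otherwise.

These are probabilities by (3) and (B1). Monotonicity holds, because any $d^z\ne z$ equals either $d^0$ or a field $j$ for which we have set $d^j=j$.

Since $\int e_j=\int w_j$, every $p_{zj}$ with $z\ne j$ is reproduced, and hence so is every $p_{jj}$. For $j\ge1$, the event $G_j=\{d^j=j,d^0\ne j\}$ thus has probability $\int h_j$, and $y^j$ has not yet been drawn on it. By Lemma 1, $P(ND_k)=\int v$.

For $j\in R$, give $y^j$ density $e_j$ on $I_j$ and $h_j-e_j$ on the rest of $G_j$. Give $y^k$ density $v$ on $ND_k$ and $h_k-v$ on the rest of $G_k$. Field $j\in R$ then has density $(f_{kj}-e_j)+e_j$ in arm $k$. Field $j\ge1$ has density $f_{0j}+h_j=f_{jj}$ in arm $j$. All other densities are correct by construction, which proves the claim.

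### B.2 The extreme densities

For every $B\subseteq R$, (B1) gives $\sum_{j\in B}w_j\le\min\{g_k,\sum_{j\in B}g_j\}$. Bounding the other terms by $\kappa_j$, we obtain

$$\int_Aw\le\rho(A)\qquad\text{for all }w\in\mathcal W.\tag{B2}$$

We now find $w^+\in\mathcal W$ that attains (B2) on all upper half-lines at once. The idea of filling sources in order of priority is from Megiddo (1974). We use two facts about finite networks with real capacities. The maximum flow equals the minimum cut (Ford and Fulkerson, 1956). From any flow, finitely many augmentations along shortest paths reach a maximum flow (Edmonds and Karp, 1972). Such paths do not return to the source, so they never reduce the flow on an edge leaving it.

Fix an enumeration of the rationals and an integer $r\ge1$. Let $g_j^r=\lfloor rg_j\rfloor/r$, and define $\rho^r$ as $\rho$ with $g_j^r$ in place of $g_j$. Then $0\le\rho-\rho^r\le K/r$. Partition $\mathbb R$ into finitely many cells, so that every $g_j^r$ is constant on each cell and $(t,\infty)$ is a union of cells for each of the first $r$ rationals $t$. Form a network with these edges:

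- from the source to each cell $c$, with capacity $\int_cg_k^r$;
- from each cell $c$ to each $j\in R$, with capacity $\int_cg_j^r$;
- from each $j\in R$ to the sink, with capacity $\kappa_j$.

Suppose only the source edges of cells in $A$ are open. Consider a cut that puts the fields in $B$ on the sink side. It pays $\kappa_j$ for each $j\notin B$. For each open cell, it pays at best the smaller of $\int_cg_k^r$ and $\int_c\sum_{j\in B}g_j^r$. The maximum flow is therefore $\rho^r(A)$.

Go through the $r$ cut points $t$ in decreasing order. At each one, open the cells in $(t,\infty)$ and augment to a maximum flow. The final flow sends at least $\rho^r((t,\infty))$ through the cells in $(t,\infty)$, for each of these $t$. Spreading the flow from $c$ to $j$ evenly over $c$ gives functions $(w_j^r)$ that satisfy (B1).

The solutions of (B1) form a bounded, closed and convex subset of $L^2(\mu)^R$. A subsequence therefore converges weakly to a solution, whose sum we call $w^+$. Together with (B2), this gives $\int_{(t,\infty)}w^+=\rho((t,\infty))$ for rational $t$. Both sides are right-continuous, so equality holds for all $t$. Letting $t\to-\infty$ gives $\int w^+=\rho(\mathbb R)$. The density $w^-$ is obtained symmetrically.

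### B.3 Proof of Proposition 2

The set $\mathcal W$ is closed under multiplication by functions with values in $[0,1]$. Its members therefore have exactly the masses $x\in[0,\rho(\mathbb R)]$. With B.1, this proves (a).

The top $x$ units of $w^+$ belong to $\mathcal W$ and put mass $\min\{x,\rho((t,\infty))\}$ on $(t,\infty)$. By (B2), they stochastically dominate every member of $\mathcal W$ with mass $x$. The largest value of $\int yw$ among these members is thus $T^+(w^+,x)$, and likewise the smallest is $T^-(w^-,x)$. By B.1, $v$ and $w$ can be chosen separately once $n$ is fixed. Convexity and Lemma 1 give (b). ∎

## C Proof of sharpness under high compliance

The restrictions on $(d^0,d^k)$ in Proposition 3 are necessary by monotonicity. Let $\pi$ be a distribution that satisfies them. We extend it to all arms.

Write $q_z=1-p_{zz}$ and $E_z=\{d^z\ne z\}$. Condition (5) says that the $q_z$ of any three distinct fields sum to at most one. The claim is symmetric in $0$ and $k$, so assume $q_0\le q_k$.

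### C.1 Reduction to single targets

Split $\pi$ into the four parts $E_0\cap E_k$, $E_0\setminus E_k$, $E_k\setminus E_0$ and the remainder. With $\lambda=\pi(E_0\cap E_k)/q_0$, their masses are

$$\lambda\,(q_0,\ 0,\ q_k-q_0,\ 1-q_k)+(1-\lambda)\,(0,\ q_0,\ q_k,\ 1-q_0-q_k).$$

Make the following independent draws.

1. Choose the first (*nested*) mass vector with probability $\lambda$, and the second (*disjoint*) one otherwise.
2. For each part with positive mass, draw one value of $(d^0,d^k)$ from $\pi$ conditional on that part.
3. For each $z\in R$ with $q_z>0$, draw a target $t(z)\ne z$, equal to $j$ with probability $p_{zj}/q_z$.

It suffices to build, for each draw, a monotone population in which the parts have the chosen masses and values, and each $d^z$ with $z\in R$ equals $t(z)$ with probability $q_z$ and $z$ otherwise. Averaging over the draws then reproduces $\pi$ and the first stage.

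Realize $(d^0,d^k)$ on $[0,1]$ with Lebesgue measure. It remains to choose sets $E_z$ of measure $q_z$, for $z\in R$, so that $\{d^z=j\}$ avoids $E_j$ whenever $z\ne j$. For $z,j\in\{0,k\}$ this already holds.

### C.2 Choosing the sets

In each case below, we define a directed graph in which every vertex of $R$ has at most one outgoing arc. Monotonicity will hold if adjacent vertices receive disjoint sets.

As in greedy coloring (Szekeres and Wilf, 1968), repeatedly delete a vertex of $R$ with at most two remaining neighbors. Let $W$ be the part of $R$ that survives. Once sets have been chosen for $W$, restore the deleted vertices in reverse order. Each new set must avoid at most two earlier ones, which (5) permits. So only $W$ needs attention. Each of its vertices has at least three surviving neighbors, and hence at least two incoming arcs from surviving vertices.

*Disjoint case.* Each of $d^0$ and $d^k$ has at most one value other than its own field, which we call its target. Draw an arc from every field to its target. At most $|W|+2$ arcs survive, so $2|W|\le|W|+2$ and $|W|\le2$. If $|W|=1$, its vertex has at most two neighbors. If $|W|=2$, both vertices must be adjacent to each other and to $0$ and $k$. That takes five arcs, and at most four survive. Hence $W$ is empty.

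*Nested case.* Here $E_0\subseteq E_k$. Use the vertices $R\cup\{k\}$. Draw an arc from each $z\in R$ to its target, or to $k$ if the target is $0$. Draw arcs from $k$ to the values in $R$ taken by $d^0$ or $d^k$. There are at most three such values, two on $E_0$ and one on $E_k\setminus E_0$.

Now $2|W|\le|W|+3$, while a nonempty $W$ needs $|W|\ge3$ for its vertices to have three neighbors. So either $W$ is empty, or $|W|=3$ and the surviving graph is complete on four vertices, with all six arcs ending in $W$.

In the latter case, no vertex of $W$ targets $0$ or $k$, and the three arcs from $k$ end at the three vertices of $W$. Label them so that $(d^0,d^k)=(a,b)$ on $E_0$ and $d^k=c$ on $E_k\setminus E_0$. For monotonicity among these fields, it is enough that

- $E_a,E_b,E_c$ are pairwise disjoint;
- $E_a$ and $E_b$ avoid $E_0$;
- $E_c$ avoids $E_k\setminus E_0$.

Choose $E_c$ outside $E_k\setminus E_0$ so that it contains, or is contained in, $E_0$. This is possible since $q_c+q_k\le1$. The complement of $E_c\cup E_0$ has measure $1-\max\{q_c,q_0\}\ge q_a+q_b$, so $E_a$ and $E_b$ fit disjointly inside it. This completes the extension of $\pi$.

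### C.3 The benchmark and the threshold

Given $n$ in the interval (1), put masses $p_{0k}$, $p_{k0}$ and $\alpha-n$ on $(k,k)$, $(0,0)$ and $(0,k)$. Put masses $n$, $n+\delta$ and $\sum_{j\in R}\alpha_j^0-n$ on $R\times\{k\}$, $\{0\}\times R$ and $R\times R$. Within $R$, distribute $d^0$ in proportion to $p_{0j}$ and $d^k$ in proportion to $p_{kj}$. This distribution has the observed marginals, satisfies both implications and has $P(ND_k)=n$. So (1) is sharp.

For the last claim, take the first stage (2) with $q$ just above $1/3$. If $K>2$, add fields that are always chosen in their own arm and never in any other. Every compliance rate is at least $1-q$. By (4), the sharp upper bound on $P(ND_1)$ is $1-2q$, while (1) gives $q>1-2q$. ∎

## D Proof of hardness

For each fixed $m\ge3$, deciding whether a graph has a proper $m$-coloring is NP-complete (Garey and Johnson, 1979). Encoding logical constraints by events of known probability is familiar from probabilistic satisfiability (Georgakopoulos et al., 1988), and Kaido and Ponomarev (2025) use graphs to record incompatible events in potential outcome models. Here the encoding must also respect monotonicity and the rank condition, and every input must be compatible with the model.

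Let $H$ be an $m$-colorable graph, with colors $0,\dots,m-1$. Fix distinct vertices $a,b$ and a number $e\in\{0,1\}$.

### D.1 Separating two cells

A *cell* is a pair $(j,c)$ with $P(d=j,y=c\mid Z=j)=1/m$. Its *event* is $\{d^j=j,y^j=c\}$. To *separate* cells $(j,c)$ and $(j',c')$ with $j\ne j'$, add a new field $z$. In its arm, let $(d,y)$ equal $(j,c)$, $(j',c')$ and $(z,0)$ with probabilities $1/m$, $1/m$ and $1-2/m$.

By monotonicity, $\{d^z=j,y^j=c\}$ is contained in the event of $(j,c)$. The two have the same probability, so they agree almost surely. The same is true for $(j',c')$. The events of separated cells are therefore almost surely disjoint.

Conversely, suppose the two events are disjoint. Set $d^z=j$ on the first, $d^z=j'$ on the second, and $d^z=z$ elsewhere. This reproduces arm $z$ and respects monotonicity.

### D.2 Two designs

*Design for (a).* Let $m=3$ and $y\equiv0$. Field 2 has $p_{22}=1$. For each vertex $x$ and color $c$, there is a field $[x,c]$. In its arm, this field is chosen with probability $1/3$ and field 2 is chosen otherwise, so it forms one cell. Separate $[x,c]$ from $[x,c']$ for $c'\ne c$, and from $[x',c]$ for each neighbor $x'$ of $x$. Name $[a,0]$ field 0 and $[b,e]$ field 1.

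In any compatible population, the three events of a vertex $x$ partition the population. Set $\chi(x)=c$ on the event of $[x,c]$. Then $\chi$ is a random proper coloring, and $ND_1=\{\chi(a)\ne0,\chi(b)=e\}$.

*Design for (b) and (c).* Each vertex $x$ is a field. In its arm, $d=x$ and $y$ is uniform on the colors. Separate $(x,c)$ from $(x',c)$ for adjacent $x,x'$ and all $c$. Add three further fields, 0, 1 and 2. In arm 2, $(d,y)=(2,0)$. In arm $i\in\{0,1\}$, $(d,y)$ is uniform on $(2,0),(i,1),\dots,(i,m-1)$. Separate each cell of field 0 from $(a,0)$, and each cell of field 1 from $(b,e)$.

In any compatible population, $\chi(x)=y^x$ is a random proper coloring. The event $\{\chi(a)=0\}$ is disjoint from $\{d^0=0\}$ and has probability $1/m$, so it equals $\{d^0=2\}$ almost surely. Likewise $\{\chi(b)=e\}=\{d^1=2\}$. Hence $ND_1=\{\chi(a)=0,\chi(b)\ne e\}$.

In both designs, each $\chi(x)$ is uniform and

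$$P(ND_1)=\frac1m-P\big(\chi(a)=0,\ \chi(b)=e\big).\tag{D1}$$

Conversely, any random proper coloring with uniform marginals defines a compatible population through the relations above and D.1. In the second design, $y^i$ for $i\in\{0,1\}$ may be any variable that is uniform on $\{1,\dots,m-1\}$ given $d^i=i$. Such a random coloring exists: add a common uniform shift modulo $m$ to a proper coloring of $H$. Both designs are therefore compatible with Assumption 1.

List field 2 first and the separating fields last. The matrix $(p_{zj})$ is then triangular with a positive diagonal, so the rank condition holds. In both designs, $\alpha_j^1=0$ for $j\ge2$, all compliance rates are at least $1-2/m$, and the benchmark interval is $[0,1/m]$. The designs have size polynomial in the size of $H$.

### D.3 Proof of Proposition 4

Let $H+ab$ be $H$ with the edge $ab$ added.

If $H+ab$ is not $m$-colorable, every proper coloring of $H$ has $\chi(a)=\chi(b)$. By (D1), $P(ND_1)$ must equal $0$ when $e=0$, and $1/m$ when $e=1$.

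If $H+ab$ is $m$-colorable, take a proper coloring with $\chi(a)=0$ and $\chi(b)=1$, and shift it uniformly. This gives $P(ND_1)=1/m$ when $e=0$, and $P(ND_1)=0$ when $e=1$.

So for $e=0$, the sharp upper bound is $1/m$ if $H+ab$ is $m$-colorable and $0$ otherwise. For $e=1$, the sharp lower bound is $0$ if $H+ab$ is $m$-colorable and $1/m$ otherwise. An approximation to either bound with error less than $1/(2m)$ decides which case holds.

For (c), use the second design with $e=0$. Arms 0 and 1 have the same mean outcome and $\alpha_j^1=0$ for $j\ge2$, so $\beta_1^{IV}=0$. Also $\gamma=0$ and $\alpha=1-1/m$. If $H+ab$ is not $m$-colorable, there are no defiers of instrument 1 and the bias must be zero. Otherwise, take a population with $P(ND_1)=P(ID_1)=1/m$, and set $y^1=1$ on $ND_1$ and $y^0=m-1$ on $ID_1$. Give the compliers the remaining outcome values. Lemma 1 gives $\theta_1=1$, so a nonzero bias is compatible with the data.

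An algorithm for any of the tasks thus decides whether $H+ab$ is $m$-colorable, given that $H$ is. Given an arbitrary graph, start from its vertices with no edges and add the edges one at a time. Stop at the first edge that destroys colorability. Every call is made on a valid input, and the procedure decides $m$-colorability in polynomial time. ∎
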